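# Random Walls: A Depth-Independent Exponent for $K$-Level Control with a Shrinking Contact Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Control through $K$ implicit contact steps is nonsmooth, and a common remedy softens each constraint on a band of width $d$. Pan (2026) showed that, for $d=\epsilon$ and $K\ge2$, deterministic zero-respecting methods need $\Omega(\epsilon^{-(K+3)/4})$ calls to make this surrogate $\epsilon$-stationary. We keep each constraint hard and draw its position at random inside the band.

Suppose that the steps are strongly convex, that the data and their state Hessians are $C^k$ with $k\ge2$, and that contact forces are bounded, as they are under a uniform Slater condition. We prove that the expected loss is $C^k$ and that its $j$th derivative is $O(d^{-j})$ at every depth. The result needs neither linear independence nor strict complementarity, and it holds for every convex Lipschitz contact law.

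When the control does not enter the constraints directly, a first-order method reaches an $\epsilon$-stationary control of the expected loss, in mean square, with $\widetilde O((d\epsilon)^{-3k/(k-1)})$ calls. For $d=\epsilon$, the exponent is at most $12$ for all $K$. The constant can be exponential in $K$. If each step also receives a random force of size $d$, it is polynomial in $K$ and the one-step bounds. With random walls alone, the exponent $j$ cannot be lowered uniformly in $K$, and the force bound cannot be dropped.

## 1 Introduction

Many simulators compute a time step by minimizing an energy under contact constraints. Optimizing a control through $K$ steps then means optimizing through $K$ nested constrained problems. Each solution map has kinks where contacts open or close, and it can be very steep where active normals are nearly parallel. These effects compound along the chain.

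Pan (2026) replaces each constraint by a smooth wall on a band of width $d$. For fixed $d$, the PSK method of that paper finds an $\epsilon$-stationary control in $O(\epsilon^{-3})$ gradient iterations. An accurate contact model, however, needs a thin band. For $d=\epsilon$, Pan proves a lower bound whose exponent grows linearly with $K$ and attributes it to the lack of a uniform constraint qualification (CQ). Redundant contacts are common, so the linear independence CQ (LICQ) is not a realistic way out. This leaves a question:

> *Can the band shrink with the accuracy, without LICQ, while the complexity exponent stays independent of the depth?*

We show that it can, if the wall is placed at random in the band and contact forces are bounded.

- **Smoothness at every depth.** For smooth, strongly convex steps with bounded forces, the expected loss under random walls is $C^k$, with $j$th derivative $O(d^{-j})$. The bound does not depend on the angles between normals or on any smoothness of the contact law (Section 4.1).
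- **A $K$-independent exponent for shrinking bands.** If the constraints do not depend directly on the control, our Random-Wall $K$-level method (RWK) needs $\widetilde O((d\epsilon)^{-3k/(k-1)})$ calls. It uses no Hessian or linear solve, and the count does not depend on the control dimension (Section 4.2).
- **Hard contact under Slater's condition.** Under a uniform Slater condition, every exact random-wall state is feasible and has the banded Fritz–John certificate of the soft wall (Section 4.3). The assumptions hold for Pan's smoothed navigation models and, uniformly in $\epsilon$, for Pan's hard instance (Section 5).
- **Limits.** The exponent $j$ is the best one valid for all $K$. Without bounded forces, the gradient can be as large as $d^{-(K-1)}$ (Section 4.4).

Like Pan's results, ours concern a surrogate. We do not claim stationarity of the noise-free hard-contact loss.

## 2 Related Work

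**Randomized smoothing.** Noise in states or controls is an established way to smooth contact (Suh et al., 2022; Le Lidec et al., 2022) and other argmin maps (Berthet et al., 2020). There, smoothness comes from convolution in the variable being differentiated. Adding full-dimensional noise after each step also gives depth-independent exponents, by the likelihood-ratio argument of Williams (1992). That noise changes contact-free motion, and the states no longer solve the step. Our wall noise acts only inside the band and is not a convolution in the state or the control.

**Constrained lower levels.** Hypergradient methods usually assume LICQ (Kornowski et al., 2024). The closest perturbation result we know is by Khanduri et al. (2025). They add a random linear term to a single lower level with linear constraints. Under LICQ, they obtain a differentiable expected loss, with no Lipschitz bound on its gradient. Random shifts give regularity for almost every parameter (Spingarn and Rockafellar, 1979; Jiang et al., 2026), but small perturbations cannot in general give it for every parameter (Jiang et al., 2026). Our expected loss is nevertheless $C^k$ at every control.

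**Techniques.** Inverting the optimality conditions of a randomized convex program is a known device in private learning (Chaudhuri et al., 2011) and statistics (Zhou, 2014; Tian Harris et al., 2016). We apply it to constraint offsets, in the coordinates of Minty (1962). To our knowledge, the bound on derivatives of the resulting density under moving, degenerate normals is new.

RWK combines known parts:

- differentiation by perturbation (Domke, 2010);
- spherical and higher-order differences (Flaxman et al., 2005; Polyak and Tsybakov, 1990);
- corrected momentum (Cutkosky and Orabona, 2019; Tran and Cutkosky, 2022);
- prox-linear steps (Drusvyatskiy and Lewis, 2018).

## 3 Problem Statement

Fix a depth $K$, a control set $\mathcal X\subset\mathbb R^{n_x}$, and an initial state $y_0\in\mathbb R^n$. Write $a=(x,p)$ for a control and an incoming state. Stage $i$ has an energy $g_i(a,y)$ and constraint values $h_i(a,y)\in\mathbb R^N$, with $N\ge1$. For a force $e\in\mathbb R^n$, offsets $b\in\mathbb R^N$, and a convex *contact law* $\psi$, the step is

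$$
s_i(a,e,b):=\operatorname*{argmin}_{y}\ g_i(a,y)-\langle e,y\rangle+\psi\bigl(h_i(a,y)+b\bigr).\tag{1}
$$

The law $\psi(z)=\Lambda\|z_+\|$ represents the hard constraints $h_i+b\le0$ (Section 4.3). Other examples are soft walls with capped force and $\Lambda$ times the distance to a product of second-order cones, the exact penalty for convex friction models.

**Random walls.** Fix an integer $k\ge2$. Let $\omega$ be the probability density proportional to $t^{k+2}(1-t)^{k+2}$ on $[0,1]$, and put

$$
\varpi(b):=\prod_{l=1}^N d^{-1}\omega(b_l/d).
$$

Draw $b_1,\dots,b_K$ independently from $\varpi$. We consider two models.

- In the *wall model*, $e_i=0$.
- In the *forced model*, the $e_i$ are further independent draws from $\varpi_{\rm f}$, the $n$-dimensional version of $\varpi$ translated to $[-d/2,d/2]^n$.

In both, the problem is

$$
\min_{x\in\mathcal X}\ \varphi^R(x):=\mathbb E\,F(x,y_1,\dots,y_K),\qquad y_i=s_i(x,y_{i-1},e_i,b_i).
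$$

Following Pan, we measure stationarity by

$$
\mathcal G_\alpha(x):=\alpha^{-1}\bigl\|x-\operatorname{proj}_{\mathcal X}(x-\alpha\nabla\varphi^R(x))\bigr\|.
$$

A *primitive call* returns the value and first derivatives of $F$, of one energy, or of one constraint, or it projects onto $\mathcal X$. The law $\psi$ is known to the method.

Write $\mathcal L_i(a,y,\lambda):=g_i(a,y)+\langle\lambda,h_i(a,y)\rangle$. Norms are Euclidean or operator norms, and $\mathbb B_r(y)$ is a closed ball.

**Assumption 1 (Smooth steps with bounded forces).** Let $L,\Lambda\ge1$, let $\mu,r\in(0,1]$, and let $0<d\le r/\sqrt n$.

1. $\mathcal X$ is nonempty, compact, and convex. Put $\mathcal X^+:=\mathcal X+\mathbb B_r(0)$.
2. $\psi$ is convex and $\Lambda$-Lipschitz. Let $\mathcal M$ be the closure of the set of its subgradients.
3. $g_i$ and $h_i$ are $C^2$, and $\nabla^2_{yy}\mathcal L_i\succeq\mu I$ whenever $\lambda\in\mathcal M$.
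4. $F$, $h_i$, $\nabla_yg_i$, $\nabla_yh_i$, $\nabla^2_{yy}g_i$, and $\nabla^2_{yy}h_i$ are $C^k$.
5. There are compact convex tubes $\mathcal Y_0=\{y_0\},\mathcal Y_1,\dots,\mathcal Y_K$, of diameter at most $L$, such that $\mathbb B_r(s_i(a,e,b))\subseteq\mathcal Y_i$ for all $a\in\mathcal X^+\times\mathcal Y_{i-1}$, $\|e\|\le r$, and $b\in[0,d]^N$. For controls in $\mathcal X^+$ and states in their tubes, the maps in item 4 and their derivatives up to order $k$ are bounded by $L$.

Item 4 is stronger than Pan's Lipschitz-Hessian assumption. Item 5 only names constants. Indeed, strong convexity gives

$$
\mu\|s_i(a,e,b)\|\le\|\nabla_yg_i(a,0)\|+\Lambda\|\nabla_yh_i(a,0)\|+\|e\|,\tag{2}
$$

so balls independent of $d$ can be chosen as tubes, one stage at a time. The resulting $L$ may depend on $K$.

## 4 RWK: Random-Wall $K$-level Method

### 4.1 Smoothness in force coordinates

For $\lambda\in\mathcal M$, the *frozen step* $Y_i(a,e,\lambda)$ is the unique solution $y$ of $\nabla_y\mathcal L_i(a,y,\lambda)=e$. It treats the contact force as a given load, so it is smooth whatever the contact geometry.

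In the wall model, start the chain at any $(x,y_i)\in\mathcal X^+\times\mathcal Y_i$ with any offsets in the band. Freeze the contact forces of that run, and regard each later state as a function of $(x,y_i)$ through the frozen steps. Let $\Gamma\ge1$ bound the derivatives of orders $1,\dots,k$ of these functions at the starting point, over all such runs. In the forced model, set $\Gamma:=1$.

We can always take $\Gamma\le\operatorname{poly}(L,\Lambda,1/\mu)^K$, independently of $d$ (Lemma 7). For quadratic energies and affine constraints, frozen forces only add constants, so $\Gamma$ is the sensitivity of the contact-free dynamics.

**Constants.** The letter $P$ denotes a bound that is polynomial in $K,n,N,L,\Lambda,1/\mu,1/r$, and $\Gamma$, with degree and coefficients depending only on $k$. It has no other dependence on $d$, $\epsilon$, $n_x$, or $\psi$. The letter $C$ denotes a constant that depends only on $k$. Both may change from line to line.

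**Theorem 1 (Smoothness at every depth, informal).** *Under Assumption 1, in either model, $\varphi^R$ is $C^k$ and*

$$
\|\nabla^j\varphi^R(x)\|\le P\,d^{-j}\qquad(x\in\mathcal X^+,\ 0\le j\le k).
$$

*Solving every step only to distance $\delta$, within its tube, changes the expected loss by at most $P\delta/d$.*

For $K=1$, this covers bilevel problems with coupled nonlinear or conic constraints and bounded multipliers.

**Sketch of proof.** We integrate over contact forces in place of offsets. The states then become frozen steps, and the contact law enters only through a density. For hard contact, this density contains the determinant of the Delassus matrix $\nabla_yh\,(\nabla^2_{yy}\mathcal L)^{-1}\nabla_yh^\top$ on the active set.

Implicit differentiation inverts that matrix, which causes the amplification. Here we multiply by its determinant, so nearly dependent active sets get little mass. A complex-variable estimate bounds each derivative of the determinant by the determinant of a slightly compliant contact, and a second change of variables integrates the bound.

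A $j$th derivative of the product of $K$ densities touches at most $j$ factors. The other factors integrate to one, so the power of $1/d$ does not grow with $K$ (Appendix A).

### 4.2 A depth-independent exponent

Let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange polynomials for the nodes $0,\dots,k-1$. Every step below is solved to distance $\delta$ by the first-order routine of Lemma 11. Appendix B.1 sets the parameters.

**Algorithm 1: gradient sample $\hat\nabla(x)$**

1. Draw the noise and simulate $\tilde y_1,\dots,\tilde y_K$.
2. For each stage $i$, draw a uniform unit vector $u\in\mathbb R^n$ and do the following.
   - Solve stage $i$ again from $\tilde y_{i-1}$, with force $e_i+\eta u$ and the same offsets. Call the result $\tilde y_i'$.
   - Set $A_i\leftarrow\frac n\eta\bigl[\nabla_xg_i(x,\tilde y_{i-1},\tilde y_i')-\nabla_xg_i(x,\tilde y_{i-1},\tilde y_i)\bigr]$.
   - For $0\le j<k$, continue the history $(\tilde y_1,\dots,\tilde y_{i-1},\tilde y_i+j\tau u)$ with fresh noise, and record its loss $F_j$.
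   - Set $Z_i\leftarrow\tau^{-1}\sum_j\ell_j'(0)F_j$.
3. Return $\nabla_xF(x,\tilde y_1,\dots,\tilde y_K)-\sum_iZ_iA_i$.

**Algorithm 2: RWK**

Let $\Pi$ be the projection onto $\mathbb B_{M/d}(0)$.

1. Choose $x_0\in\mathcal X$. Average $\lceil1/\theta\rceil$ samples $\hat\nabla(x_0)$ and apply $\Pi$ to obtain $v_0$.
2. For $t=0,\dots,T-1$, set $x_{t+1}\leftarrow\operatorname{proj}_{\mathcal X}(x_t-\alpha v_t)$. Write $x_{t+1}-x_t=\varsigma_t\tau u_t$ with $\varsigma_t\ge0$ and $\|u_t\|=1$. With fresh samples, set
$$
v_{t+1}\leftarrow\Pi\Bigl[(1-\theta)v_t+\sum_{j=0}^{k-1}\bigl(\ell_j(\varsigma_t)-(1-\theta)\ell_j(0)\bigr)\hat\nabla(x_t+j\tau u_t)\Bigr].
$$
3. Return $x_{t^\star}$, with $t^\star$ uniform on $\{0,\dots,T-1\}$.

**Theorem 2 (RWK convergence, informal).** *Let Assumption 1 hold, and let the $h_i$ be independent of $x$. In either model, RWK reaches $\mathbb E\,\mathcal G_{\bar\alpha}(x_{t^\star})^2\le\epsilon^2$, for every $\bar\alpha\ge\alpha$, with*

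$$
P\,(d\epsilon)^{-3k/(k-1)}\log\frac2{d\epsilon}
$$

*primitive calls.*

For $d=\epsilon$, the exponent is $6k/(k-1)\le12$. For fixed $d$, it approaches the exponent $3$ of PSK as $k$ grows. The arithmetic inside the stage solver costs a further factor $P\epsilon^{-4}d^{-6}$, so its exponent is also independent of $K$.

**Sketch of proof.** The scalar $Z_i$ estimates a directional derivative of the cost-to-go, which is smooth by Theorem 1. The vector $A_i$ measures the response of one step to a force. Strong convexity bounds this response without any CQ. Their product estimates the contribution of stage $i$ to the gradient, and no product of stage Jacobians appears (Appendix B).

### 4.3 Hard constraints

The *hard chain* minimizes $g_i-\langle e_i,y\rangle$ subject to $h_i+b_i\le0$ at each stage.

**Assumption 2 (Uniform Slater condition).** Each $g_i$ is $\mu$-strongly convex in $y$, and each component of $h_i$ is convex in $y$. There are $\sigma\ge2d$ and $G$ with the following property. At every stage parameter $a$ that the hard chain can reach with $x\in\mathcal X$, some $\bar y$ satisfies $h_i(a,\bar y)\le-\sigma$ componentwise and $\|\nabla_yg_i(a,\bar y)\|\le G$.

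**Proposition 3 (Exact hard contact).** *Let Assumption 2 hold for $C^1$ data, let $d\le1/\sqrt n$, and take $\psi(z)=\Lambda\|z_+\|$ with $\Lambda\ge(G+1)^2/(2\mu\sigma)$. For $x\in\mathcal X$, the chain (1) equals the hard chain, and every state satisfies $h_i\le0$.*

*In the wall model, every state is also a $d$-banded Fritz–John point in Pan's sense. That is, $\nabla_y\mathcal L_i=0$ for some $\lambda\ge0$ that vanishes on all constraints with slack above $d$. Moreover, $\|\lambda\|_1\le\Lambda$.*

For fixed data, continuity of the steps shows that $\varphi^R$ converges uniformly to the noise-free loss as $d\to0$.

### 4.4 Can the bounds be improved?

**Proposition 4 (Limits of the wall model).** *Let $K\ge2$ and $d\le1/64$.*

1. *There is a hard-contact instance with $n=N=2$ that satisfies Assumptions 1 and 2, with $\Gamma=1$ and constants independent of $d$ and $K$, such that*
$$
\sup_{\mathcal X}|\nabla^j\varphi^R|\ge4^{-j-2}\,d^{-j+2^{1-K}}\qquad(1\le j\le k).
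$$
2. *There is a hard chain with uniformly bounded states, uniformly smooth data, and forces at most $2/d$, such that $|\nabla\varphi^R(0)|\ge d^{-(K-1)}$.*

Both propositions are proved in Appendix C.

## 5 Motivating Problem Validation

**Proposition 5 (Navigation).** *Take Pan's kinematic or dynamic navigation model with positive initial clearance and sufficiently small normal smoothing. Tighten the constraints by Pan's fixed margin $\tau_{\rm cb}$. For each $K$ and all small $d$, Assumptions 1 and 2 hold with $k=3$ and constants independent of $d$. With $d=\epsilon$, RWK needs $\widetilde O(\epsilon^{-9})$ calls, with a $K$-dependent constant.*

**Proposition 6 (The relay).** *Take the hard instance of Pan's Theorem 3 and remove its limiter, which is inactive on all states that occur. For small $\epsilon$ and $d=\epsilon$, Assumptions 1 and 2 hold with $k=2$, and all constants, including $\Gamma$, are absolute. RWK needs $\operatorname{poly}(K)\,\epsilon^{-12}\log(1/\epsilon)$ calls.*

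Proposition 6 does not contradict the lower bound $\Omega(\epsilon^{-(K+3)/4})$, which concerns the soft-wall loss. The two surrogates have the same band and the same kind of state certificate, but they are different functions. The gain comes from this change of surrogate: started at zero, RWK still queries only control coordinates that earlier replies have revealed.

## 6 Conclusion

For smooth, strongly convex steps with bounded forces, a random hard wall gives a smooth expected loss whose dependence on the band width does not compound with depth. The band can therefore shrink at a $K$-independent exponent, without LICQ.

Several limitations remain. RWK simulates sequentially and has inner loops, unlike PSK. We have not tested it numerically, and we do not claim that its exponent is optimal. The offsets must be redrawn at each step, and nonconvex Coulomb friction is not covered.

## Appendix A: Smoothness of the random-wall chain

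### A.1 What random walls achieve

Write $w_i=(x,y_1,\dots,y_i)$ and $\mathcal W_i:=\mathcal X^+\times\mathcal Y_1\times\dots\times\mathcal Y_i$. Let $V_i(w_i)$ be the expected loss when the chain continues from the history $w_i$. Thus $V_0=\varphi^R$ and $V_K=F$.

A *$\delta$-simulation* is a run in which each state lies in its tube, is within $\delta$ of the exact step from the computed predecessor, and is independent of later noise.

**Theorem 1 (Smoothness at every depth).** *Under Assumption 1, in either model and for $0\le i\le K$, the following hold.*

1. *$V_i$ is $C^k$, and $\|\nabla^jV_i\|\le Pd^{-j}$ on $\mathcal W_i$ for $0\le j\le k$.*
2. *A $\delta$-simulation continued from $w_i\in\mathcal W_i$ has expected loss within $P\delta/d$ of $V_i(w_i)$.*

### A.2 Proofs

**Idea of the proof.** Lemma 8 gives the density in force coordinates. Lemma 9 controls its determinant, and Lemma 10 turns that control into an integral bound for one stage.

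We use the area formula (Evans and Gariepy, 1992, Section 3.3). For locally Lipschitz $f:\mathbb R^N\to\mathbb R^N$ and measurable $\chi\ge0$, it states that

$$
\int\chi(m)\,|\det\nabla f(m)|\,dm=\int\sum_{m\in f^{-1}(b)}\chi(m)\,db.
$$

#### A.2.1 Auxiliary lemmas

Fix a stage $i$ and drop its index. Call $(a,e)$ *admissible* if $a\in\mathcal X^+\times\mathcal Y_{i-1}$ and $\|e\|\le r$. At a point $(a,y,\lambda)$, put

$$
H:=\nabla^2_{yy}\mathcal L,\qquad J:=\nabla_yh\in\mathbb R^{N\times n},\qquad W:=JH^{-1}J^\top.
$$

**Lemma 7 (Frozen steps).**

1. *The objective in (1) is $\mu$-strongly convex. Moreover, $y=s(a,e,b)$ if and only if $y=Y(a,e,\lambda)$ for some $\lambda\in\partial\psi(h(a,y)+b)$.*
2. *Locally, $Y$ is the restriction to $\lambda\in\mathcal M$ of a $C^k$ function of $(a,e,\lambda)$, with $\partial_\lambda Y=-H^{-1}J^\top$.*
3. *If $(a,e)$ is admissible and $Y\in\mathcal Y_i$, the derivatives of $Y$ in $(a,e)$ of orders $1,\dots,k$ are at most $\operatorname{poly}(L,\Lambda,1/\mu)$. Hence one can take $\Gamma\le\operatorname{poly}(L,\Lambda,1/\mu)^K$.*

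*Proof.* The function $\psi$ is the supremum of its affine minorants with slopes in $\mathcal M$. The objective is therefore a supremum of $\mu$-strongly convex functions. The chain rule for a finite convex function of a $C^1$ map gives necessity in item 1 (Rockafellar and Wets, 1998, Theorem 10.6). Conversely, such a $\lambda$ defines a minorant of the objective that touches it at $y$ and is minimized there.

The implicit function theorem, applied to $\nabla_y\mathcal L=e$, gives item 2. Repeated differentiation, with $\|H^{-1}\|\le1/\mu$, gives the first bound in item 3. Call this bound $A_0\ge1$.

Suppose that the $j$th derivatives of the stage parameter after $l$ frozen steps are at most $A^{lj}$ for all $1\le j\le k$. By Faà di Bruno's formula, those after $l+1$ steps are at most $CA_0A^{lj}$. Taking $A=CA_0$ closes the induction and gives $\Gamma\le A^{kK}$. ∎

For $m\in\mathbb R^N$, set

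$$
z(m):=\operatorname{prox}_\psi(m),\qquad\lambda(m):=m-z(m).
$$

The map $m\mapsto(z,\lambda)$ is a bijection onto the graph of $\partial\psi$, with inverse $z+\lambda$. The map $\lambda(\cdot)$ is the $1$-Lipschitz gradient of the convex Moreau envelope. Its Jacobian $D_m$ thus exists almost everywhere, is symmetric, and satisfies $0\preceq D_m\preceq I$. Put $D_m=0$ on the exceptional null set.

With $Y$ and $W$ evaluated at $\lambda=\lambda(m)$ and $y=Y(a,e,\lambda(m))$, define, for $\kappa\ge0$,

$$
\begin{aligned}
\Delta_m(W)&:=\det\bigl(I-D_m+D_m^{1/2}WD_m^{1/2}\bigr),\\
\mathsf b_\kappa(m)&:=z(m)+\kappa\lambda(m)-h(a,Y),\\
\pi(a,e,m)&:=\varpi(\mathsf b_0(m))\,\Delta_m(W).
\end{aligned}
$$

The number $\kappa$ is an artificial compliance, used only in the analysis. The quantities $z(m)$, $\lambda(m)$, and $D_m$ do not depend on $(a,e)$, so $\pi(\cdot,\cdot,m)$ is $C^k$.

**Lemma 8 (Force coordinates).** *Fix $(a,e)$. For continuous $U$,*

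$$
\mathbb E_b\,U(s(a,e,b))=\int U\bigl(Y(a,e,\lambda(m))\bigr)\,\pi(a,e,m)\,dm.\tag{3}
$$

*For $\kappa>0$ and Borel $f\ge0$,*

$$
\int f(\mathsf b_\kappa(m))\,\Delta_m(W+\kappa I)\,dm\le\int f(b)\,db.\tag{4}
$$

*Proof.* By Lemma 7(2), $\mathsf b_\kappa$ is locally Lipschitz, with Jacobian $I+(W+\kappa I-I)D_m$ almost everywhere. The identity $\det(I+AB)=\det(I+BA)$ shows that its determinant is $\Delta_m(W+\kappa I)\ge0$.

Fix $b$, and put $y=s(a,e,b)$ and $z=h(a,y)+b$. By Lemma 7(1),

$$
\mathsf b_0^{-1}(b)=\{z+\lambda:\ \lambda\in\partial\psi(z),\ \nabla_y\mathcal L(a,y,\lambda)=e\}.
$$

This fiber is nonempty and convex, and $Y=y$ on it. By the area formula, almost every fiber meets each ball in a finite set. A nonempty convex set with this property is a single point. A second use of the area formula now gives (3).

For (4), take $m,m'$, with associated $\lambda,\lambda'$ and $Y,Y'$. Each frozen step minimizes its own function $\mathcal L-\langle e,\cdot\rangle$. Adding the two minimality inequalities gives

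$$
\langle\lambda-\lambda',\,h(a,Y')-h(a,Y)\rangle\ge0.
$$

Since $\partial\psi$ is monotone, it follows that

$$
\langle\mathsf b_\kappa(m)-\mathsf b_\kappa(m'),\lambda-\lambda'\rangle\ge\kappa\|\lambda-\lambda'\|^2.
$$

Equal images therefore force $\lambda=\lambda'$, and then $z=z'$. So $\mathsf b_\kappa$ is injective, and the area formula gives (4). ∎

For the forced model, integrate (3) against $\varpi_{\rm f}(e)$. At fixed $m$, substitute $e=\nabla_y\mathcal L(a,y,\lambda(m))$, which is a diffeomorphism with Jacobian $H$. This gives

$$
\mathbb E_{e,b}\,U(s(a,e,b))=\iint U(y)\,\tilde\pi(a,y,m)\,dy\,dm,\tag{5}
$$

where, with all terms evaluated at $(a,y,\lambda(m))$,

$$
\tilde\pi:=\varpi_{\rm f}(\nabla_y\mathcal L)\,\det H\cdot\varpi(z(m)-h)\,\Delta_m(W).
$$

The next lemma replaces LICQ. It needs no lower bound on any singular value of $B$.

**Lemma 9 (Compliance dominates derivatives).** *Let $B(t)$ be a $C^k$ curve of real $N\times n$ matrices with $\|B^{(j)}(0)\|\le A$ for $1\le j\le k$, where $A\ge1$. For $0<\kappa\le1$ and $0\le j\le k$,*

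$$
\Bigl|\partial_t^j\Delta_m\bigl(B(t)B(t)^\top\bigr)\Bigr|_{t=0}\le3\,j!\Bigl(\frac{4(N+1)A^2}{\kappa}\Bigr)^{j/2}\Delta_m\bigl(B(0)B(0)^\top+\kappa I\bigr).
$$

*Proof.* Replace $B$ by its Taylor polynomial of degree $k$. This leaves the derivatives in question unchanged and allows complex $t$. Put

$$
\rho:=\Bigl(\frac{\kappa}{4(N+1)A^2}\Bigr)^{1/2}\le1.
$$

For $|t|\le\rho$, we have $\|B(t)-B(0)\|\le A(\exp\rho-1)\le2A\rho$. Young's inequality then gives

$$
B(t)B(t)^*\preceq(1+1/N)\,B(0)B(0)^\top+\kappa I.
$$

Let $Z(t):=\bigl[(I-D_m)^{1/2},\ D_m^{1/2}B(t)\bigr]$. Then $\Delta_m(BB^\top)=\det(ZZ^\top)$ is a polynomial in $t$. By the Cauchy–Binet formula, it is the sum of the squared maximal minors of $Z$, while $\det(ZZ^*)$ is the sum of their squared moduli. Hence, for $|t|\le\rho$,

$$
|\det(ZZ^\top)|\le\det(ZZ^*)\le(1+1/N)^N\,\Delta_m\bigl(B(0)B(0)^\top+\kappa I\bigr).
$$

Cauchy's estimate on the disc of radius $\rho$ proves the claim. ∎

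**Lemma 10 (One stage).** *Let $(a(t),e(t))$ be a $C^k$ curve that is admissible at $t=0$ and whose derivatives of orders $1,\dots,k$ at zero are at most $P$. Then, at $t=0$ and for $0\le j\le k$,*

$$
\int|\partial_t^j\pi(a(t),e(t),m)|\,dm\le Pd^{-j},\qquad\iint|\partial_t^j\tilde\pi(a(t),y,m)|\,dy\,dm\le Pd^{-j}.
$$

*Proof.* *Step 1 (envelopes).* For a multi-index $\beta$ with $|\beta|\le k$, put

$$
\varpi_\beta^*(b):=\sup_{\|b'-b\|_\infty\le d/N}|\partial^\beta\varpi(b')|.
$$

For a compactly supported $C^1$ function $f$ of one variable,

$$
\int\sup_{|s|\le1/N}|f(t+s)|\,dt\le\|f\|_1+\frac2N\|f'\|_1.
$$

Since $\omega$ is $C^{k+1}$, we may apply this to each factor of $\partial^\beta\varpi$ after rescaling by $d$. At most $k$ factors are differentiated, and each remaining factor contributes at most $1+C/N$. Therefore

$$
\int\varpi_\beta^*\le Cd^{-|\beta|}.\tag{6}
$$

*Step 2 (pointwise bound).* Write $\pi=\varpi(\mathsf b(t))\,\Delta_m(B(t)B(t)^\top)$, where $\mathsf b(t)=z(m)-h$ and $B(t)=JH^{-1/2}$ are evaluated along the frozen step. If $\mathsf b(0)\notin[0,d]^N$, all derivatives vanish at zero.

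Otherwise, $Y=s(a,e,\mathsf b(0))\in\mathcal Y_i$ at $t=0$. By Lemma 7(3), the derivatives of $\mathsf b$, $J$, and $H$ at zero are at most $P$. The same holds for $B$, because

$$
H^{-1/2}=c\int_0^\infty(H+s^2I)^{-1}ds
$$

for an absolute constant $c$, and $H\succeq\mu I$.

Take $\kappa:=d/(N\Lambda)$. Then $\|\mathsf b_\kappa(m)-\mathsf b_0(m)\|_\infty\le d/N$. Leibniz's rule, the chain rule, and Lemma 9 give

$$
\Bigl|\partial_t^j\bigl[\varpi(\mathsf b)\Delta_m(BB^\top)\bigr]\Bigr|_{t=0}\le P\sum_{l=0}^j\sum_{|\beta|\le l}d^{-(j-l)/2}\,\varpi_\beta^*(\mathsf b_\kappa(m))\,\Delta_m(W+\kappa I).\tag{7}
$$

There are at most $(N+1)^k$ multi-indices. By (4) and (6), the right side has integral at most $Pd^{-j}$. This proves the first bound.

*Step 3 (random forces).* Now $y$ stays fixed as $t$ varies. Put $e:=\nabla_y\mathcal L(a(0),y,\lambda(m))$, so that $y=Y(a(0),e,\lambda(m))$. The derivatives of $\tilde\pi$ vanish unless $e$ and $\mathsf b_0(m)$ lie in the supports of their densities. In that case $(a(0),e)$ is admissible and $y\in\mathcal Y_i$.

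The proof of (7) used only the values of $\mathsf b$ and $B$ at zero and the bounds on their derivatives. So (7) also holds for the last two factors of $\tilde\pi$. For the first two factors,

$$
|\partial_t^l\varpi_{\rm f}(\nabla_y\mathcal L)|\le P\sum_{|\beta|\le l}|\partial^\beta\varpi_{\rm f}(e)|,\qquad|\partial_t^l\det H|\le P\det H.
$$

The second estimate holds because the derivatives of $\log\det H$ are sums of traces of products of $H^{-1}$ and derivatives of $H$.

Apply Leibniz's rule and substitute $de=\det H\,dy$. Integrate over $m$ as in Step 2. Then integrate over $e$, using $\int|\partial^\beta\varpi_{\rm f}|\le Cd^{-|\beta|}$. Every term is at most $Pd^{-j}$. ∎

#### A.2.2 Proof of the main result

*Proof of Theorem 1.* In the wall model, iterating (3) gives

$$
V_i(w_i)=\int F(w_i,y_{i+1},\dots,y_K)\prod_{l>i}\pi_l(x,y_{l-1},0,m_l)\;dm_{i+1}\cdots dm_K,\tag{8}
$$

where $y_l=Y_l(x,y_{l-1},0,\lambda(m_l))$.

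Let $w_i$ range over a compact set. Frozen steps also obey the bound (2), so all $y_l$ are bounded. The integrand vanishes unless each $z(m_l)-h_l$ lies in $[0,d]^N$, so the $m_l$ are confined to a compact set. The derivatives of the integrand in $w_i$ are continuous functions of $w_i$ and of the bounded quantities $\lambda(m_l),z(m_l),D_{m_l}$. Dominated convergence shows that $V_i$ is $C^k$ and permits differentiation under the integral.

Now take $w_i\in\mathcal W_i$ and differentiate $j$ times along a unit direction. Leibniz's rule gives at most $(K+1)^j$ terms of the form

$$
\partial_t^{j_0}F\cdot\prod_{l>i}\partial_t^{j_l}\pi_l,\qquad j_0+\sum_{l>i}j_l=j.
$$

Such a term vanishes unless all offsets lie in the band. In that case the $y_l$ form a run of the chain with forces $\lambda(m_l)$. They lie in their tubes, and their derivatives are at most $\Gamma$. In particular, $|\partial_t^{j_0}F|\le P$.

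Integrate the absolute value in the order $m_K,\dots,m_{i+1}$. The curve $(x,y_{l-1})$ does not depend on $m_l,\dots,m_K$. A factor with $j_l=0$ integrates to one by (3). Each of the at most $k$ other factors contributes at most $Pd^{-j_l}$ by Lemma 10. The directional derivative is thus at most $Pd^{-j}$, and polarization gives the bound on $\nabla^jV_i$.

In the forced model, use (5) in place of (3). The integration variables are the pairs $(y_l,m_l)$. They are confined to a compact set by the same argument, and the later states do not move with $t$. The proof then goes through with the second bound of Lemma 10 and with $\Gamma=1$.

For item 2, let $\tilde w_l$ be the computed history. The value $V_{l-1}(\tilde w_{l-1})$ is the conditional mean of $V_l$ at the exact step. Since $\mathcal Y_l$ is convex, item 1 gives

$$
|\mathbb EV_l(\tilde w_l)-\mathbb EV_{l-1}(\tilde w_{l-1})|\le P\delta/d.
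$$

Summing over $l>i$ completes the proof. ∎

## Appendix B: Convergence of RWK

In this appendix, Assumption 1 holds and the $h_i$ do not depend on $x$. Subgradients of $\psi$ and projections onto the tubes are available. The tubes may be balls.

### B.1 Parameter schedule

For $0<\nu\le(r/2k)^{k-1}$, set

$$
\tau:=d(\nu d)^{1/(k-1)},\qquad\eta:=\nu d^2,\qquad\delta:=\nu^2d^3.
$$

Then $\delta\le\eta\le\tau\le r/(2k)$ and $\tau^{k-1}d^{-k}=\nu$. All query controls lie in $\mathcal X^+$, all displaced states lie in their tubes, and all forces have norm at most $r$.

Let $M\ge1$ be a common value of the bounds $P$ in Theorem 1 and Lemma 12 below. It does not depend on $\nu$. With the constant $C_0\ge1$ of (11), which depends only on $k$, set

$$
\theta:=(\nu\tau)^2,\qquad\alpha:=\frac{\nu\tau^3}{2\sqrt{C_0}\,M},\qquad T:=\lceil(\nu\tau)^{-3}\rceil.
$$

### B.2 What RWK achieves

**Theorem 2 (RWK convergence).** *Let Assumption 1 hold, let the $h_i$ be independent of $x$, and let $0<\epsilon\le1$. Use the schedule above with $\nu=\min\{(r/2k)^{k-1},\epsilon/(CM)\}$ for a sufficiently large $C$. In either model,*

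$$
\mathbb E\,\mathcal G_{\bar\alpha}(x_{t^\star})^2\le\epsilon^2\qquad(\bar\alpha\ge\alpha).
$$

*RWK makes at most $P(d\epsilon)^{-3k/(k-1)}\log(2/(d\epsilon))$ primitive calls. The number of inner subgradient steps is at most $P\epsilon^{-4}d^{-6}$ times this bound.*

### B.3 Proofs

**Lemma 11 (Stage solver).** *For admissible $(a,e)$ and $b\in[0,d]^N$, a point of $\mathcal Y_i$ within $\delta$ of $s_i(a,e,b)$ can be computed deterministically with $P\log(2/\delta)$ primitive calls and $P\delta^{-2}\log(2/\delta)$ projected subgradient steps.*

*Proof.* Let $f$ be the objective in (1), let $s$ be its minimizer, and put $\hat L:=L(1+\Lambda)$. Given $y^t\in\mathcal Y_i$, form $f_t$ by linearizing $g_i$ and $h_i$ at $y^t$. This costs $1+N$ calls, and $|f-f_t|\le\frac{\hat L}2\|y-y^t\|^2$ on $\mathcal Y_i$.

Let $y^{t+1}$ minimize $f_t+\frac{\hat L}2\|y-y^t\|^2$ over $\mathcal Y_i$ to accuracy $\zeta:=\mu^2\delta^2/(32\hat L)$. For an $A$-Lipschitz, $\hat L$-strongly convex function, $S$ projected subgradient steps give error at most $2A^2/(\hat L(S+1))$ (Bubeck, 2015, Theorem 3.9). Here $A\le P$, so $P\delta^{-2}$ steps suffice. They reuse the same oracle replies.

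Compare $y^{t+1}$ with $y^t+c(s-y^t)$, where $c:=\mu/(4\hat L)$. For the gap $E_t:=f(y^t)-f(s)\ge\frac\mu2\|y^t-s\|^2$, convexity gives

$$
E_{t+1}\le(1-c)E_t+\hat Lc^2\|y^t-s\|^2+\zeta\le(1-c/2)E_t+\zeta.
$$

We have $E_0\le P$ and $2\zeta/c=\mu\delta^2/4$. After $P\log(2/\delta)$ rounds, $E_t\le\mu\delta^2/2$, and hence $\|y^t-s\|\le\delta$. ∎

**Lemma 12 (Gradient samples).** *For $x\in\mathcal X^+$,*

$$
\|\hat\nabla(x)\|\le P/\tau,\qquad\|\mathbb E\hat\nabla(x)-\nabla\varphi^R(x)\|\le P\nu.
$$

*Proof.* *Step 1 (stage contributions).* Fix $w=w_{i-1}\in\mathcal W_{i-1}$, with control $x$ and last state $p$. Put

$$
U(y):=V_i(w,y),\qquad Q(x',e):=\mathbb E\,U\bigl(s_i(x',p,e_i+e,b_i)\bigr),\qquad q_i(w):=\nabla_{x'}Q(x,0).
$$

Apply (3) at each fixed $e_i$. Theorem 1, Lemma 10, and Leibniz's rule show that $Q$ is $C^2$, with

$$
\|\nabla^2Q(x,e)\|\le Pd^{-2}\qquad(\|e\|\le r/2).
$$

The same representation is jointly $C^1$ in $(x,x')$. The chain rule therefore gives $\nabla_xV_{i-1}(w)=q_i(w)+\mathbb E\nabla_xV_i(w,s_i)$. Replacing $s_i$ by the computed state changes the last term by at most $P\delta/d^2\le P\nu$. Summing along the computed run gives

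$$
\nabla\varphi^R(x)=\mathbb E\Bigl[\nabla_xF(\tilde w_K)+\sum_iq_i(\tilde w_{i-1})\Bigr]+O(P\nu).\tag{9}
$$

*Step 2 (response to a force).* Fix the stage noise and abbreviate $s(x',e):=s_i(x',p,e_i+e,b_i)$. The map $s(x,\cdot)$ is the gradient of the conjugate of a $\mu$-strongly convex function. It is $1/\mu$-Lipschitz and has a symmetric Jacobian $S$ almost everywhere.

Since $h_i$ does not depend on the control, Lemma 7(1) gives, with $y'=s(x',e)$,

$$
y'=s\bigl(x,\ e+\nabla_yg_i(x,p,y')-\nabla_yg_i(x',p,y')\bigr).
$$

Together with (2), this shows that $s(\cdot,e)$ is locally Lipschitz, uniformly in the noise. It also gives $\partial_xs=-S\nabla^2_{yx}g_i$ wherever $S$ exists.

Put $\Theta(e):=\nabla_xg_i(x,p,s(x,e))$. On $\|e\|\le\eta$, this map is $L/\mu$-Lipschitz. Its Jacobian is $\nabla\Theta=\nabla^2_{xy}g_i\,S=-(\partial_xs)^\top$. By Fubini's theorem and dominated convergence, for almost every such $e$,

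$$
\nabla_{x'}Q(x,e)=-\mathbb E\bigl[\nabla\Theta(e)\,\nabla U(s(x,e))\bigr].
$$

The left side is $q_i(w)+O(P\eta/d^2)$. On the right, replacing $\nabla U(s(x,e))$ by $\nabla U(s(x,0))$ costs at most $P\eta/d^2=P\nu$.

Now average over the ball $\|e\|\le\eta$, and put $A:=\frac n\eta(\Theta(\eta u)-\Theta(0))$. By the divergence theorem, the ball average of $\nabla\Theta$ equals $\mathbb E_u[Au^\top]$. Hence

$$
q_i(w)=-\mathbb E\bigl[A\,\langle u,\nabla U(s(x,0))\rangle\bigr]+O(P\nu).\tag{10}
$$

*Step 3 (computed quantities).* Take $w=\tilde w_{i-1}$, and condition on $w$, the stage-$i$ noise, and $u$. This fixes $A_i$, and

$$
\|A\|\le nL/\mu,\qquad\|A_i-A\|\le2nL\delta/\eta=2nL\nu d.
$$

By Theorem 1(2), the conditional mean of $F_j$ is $U(\tilde y_i+j\tau u)+O(P\delta/d)$. The weights $\ell_j'(0)$ differentiate polynomials of degree below $k$ exactly. By Taylor's theorem, the conditional mean of $Z_i$ differs from $\langle u,\nabla U(s(x,0))\rangle$ by at most

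$$
P\Bigl(\frac{\tau^{k-1}}{d^k}+\frac{\delta}{\tau d}+\frac\delta{d^2}\Bigr)\le P\nu.
$$

Since $\|\nabla U\|\le P/d$, equation (10) gives $-\mathbb E[Z_iA_i]=\mathbb E\,q_i(\tilde w_{i-1})+O(P\nu)$. Together with (9), this proves the bias bound. The norm bound follows from $|Z_i|\le CL/\tau$ and $\|A_i\|\le P$. ∎

*Proof of Theorem 2.* Put $\xi_t:=v_t-\nabla\varphi^R(x_t)$ and $\gamma_t:=(x_t-x_{t+1})/\alpha$. Since $\|\gamma_t\|\le\|v_t\|\le M/d$, we have $\varsigma_t=\alpha\|\gamma_t\|/\tau\le1$.

*Tracking error.* Let $f(\varsigma):=\nabla\varphi^R(x_t+\varsigma\tau u_t)$. Its $(k-1)$st derivative is at most $Md^{-k}\tau^{k-1}=M\nu$. Interpolation reproduces its Taylor polynomial of degree $k-2$. The remainder is at most $M\nu\varsigma^{k-1}$, and $|\ell_j(\varsigma)|\le C\varsigma$ on $[0,1]$ for $j\ge1$. Hence

$$
\Bigl\|\sum_j\ell_j(\varsigma_t)f(j)-f(\varsigma_t)\Bigr\|\le CM\nu\varsigma_t.
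$$

The weights $c_j:=\ell_j(\varsigma_t)-(1-\theta)\ell_j(0)$ satisfy $\sum_j|c_j|\le C(\varsigma_t+\theta)$. Before $\Pi$ is applied, the new error equals

$$
(1-\theta)\xi_t+\Bigl[\sum_j\ell_j(\varsigma_t)f(j)-f(\varsigma_t)\Bigr]+\sum_jc_j\bigl[\hat\nabla(x_t+j\tau u_t)-f(j)\bigr].
$$

By Lemma 12, the sum of the last two terms has conditional mean of norm at most $CM\nu(\varsigma_t+\theta)$. Its conditional variance is at most $CM^2\tau^{-2}(\varsigma_t+\theta)^2$.

The projection $\Pi$ cannot increase the error, because its ball contains the true gradient. Using $\|(1-\theta)a+b\|^2\le(1-\theta)\|a\|^2+\|b\|^2/\theta$ and $\nu^2/\theta=\tau^{-2}$, we obtain

$$
\mathbb E\|\xi_{t+1}\|^2\le(1-\theta)\,\mathbb E\|\xi_t\|^2+C_0M^2\tau^{-2}\,\mathbb E(\varsigma_t^2+\theta^2).\tag{11}
$$

Let $S_\xi$ and $S_\gamma$ be the sums over $t<T$ of $\mathbb E\|\xi_t\|^2$ and $\mathbb E\|\gamma_t\|^2$. The initial average gives $\mathbb E\|\xi_0\|^2\le2M^2\nu^2$. Sum (11), divide by $\theta$, and use $1/\theta\le T$ and the choice of $\alpha$. This yields

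$$
S_\xi\le(2+C_0)M^2\nu^2T+S_\gamma/4.\tag{12}
$$

*Descent.* The gradient of $\varphi^R$ is $M/d^2$-Lipschitz on $\mathcal X$, and $\alpha M/d^2\le1/2$. The projection inequality gives $\langle v_t,\gamma_t\rangle\ge\|\gamma_t\|^2$. Therefore

$$
\varphi^R(x_{t+1})-\varphi^R(x_t)\le-\tfrac34\alpha\|\gamma_t\|^2+\alpha\|\xi_t\|\|\gamma_t\|\le-\tfrac12\alpha\|\gamma_t\|^2+\alpha\|\xi_t\|^2.
$$

Since $|\varphi^R|\le M$, summing gives $S_\gamma\le4M/\alpha+2S_\xi$. Also $1/\alpha\le CM\nu^2T$. Combining these with (12) gives $S_\gamma+S_\xi\le CM^2\nu^2T$.

Nonexpansiveness of the projection gives $\mathcal G_\alpha(x_t)\le\|\gamma_t\|+\|\xi_t\|$. Thus

$$
\mathbb E\,\mathcal G_\alpha(x_{t^\star})^2\le CM^2\nu^2\le\epsilon^2.
$$

The residual is nonincreasing in the step size (Pan, 2026, Appendix A), which covers every $\bar\alpha\ge\alpha$.

*Work.* We have $1/\nu\le P/\epsilon$ and $\nu\tau=(\nu d)^{k/(k-1)}$. RWK draws $O(kT)$ samples, and each uses $O(kK^2)$ stage solves. Lemma 11 and $\delta^{-2}=\nu^{-4}d^{-6}$ give both counts. ∎

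## Appendix C: Hard contact and instances

### C.1 Exactness

*Proof of Proposition 3.* We adapt Pan's comparison-point argument. Let $s$ be the hard step at a reachable parameter. Slater's condition provides a Karush–Kuhn–Tucker multiplier $\lambda\ge0$. If $\lambda_l>0$, constraint $l$ has slack $b_l\le d$, and convexity gives

$$
\langle\nabla_yh_{i,l}(a,s),\bar y-s\rangle\le-\sigma+d\le-\sigma/2.
$$

Pair the stationarity equation with $\bar y-s$. Strong convexity and $\|e\|\le1$ give

$$
\frac\sigma2\|\lambda\|_1\le\langle\nabla_yg_i(a,s)-e,\bar y-s\rangle\le(G+1)\|\bar y-s\|-\mu\|\bar y-s\|^2.
$$

The right side is at most $(G+1)^2/(4\mu)$, and the left side is nonnegative. Hence

$$
\|\lambda\|_1\le\Lambda,\qquad\|s-\bar y\|\le(G+1)/\mu.\tag{13}
$$

Put $z=h_i(a,s)+b\le0$. By complementarity, every $z'$ satisfies

$$
\psi(z')\ge\langle\lambda,z'\rangle=\psi(z)+\langle\lambda,z'-z\rangle.
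$$

So $\lambda\in\partial\psi(z)$, and $s$ solves (1). Induction over the stages identifies the two chains, and the same $\lambda$ gives the certificate. ∎

### C.2 Limits of the wall model

*Proof of Proposition 4.* In both parts, take $\mathcal X=[-1,1]$, $y=(u,v)$, $y_0=0$, and $F=v_K$. The first stage has energy $\frac12u^2+\frac12(v-x)^2$ and constraint values identically $-1$, so $v_1=x$.

*Part 1.* Put $\vartheta_i:=(64d)^{2^{1-i}}/16$. Then $4d=\vartheta_1\le\vartheta_i\le1/16$ and $\vartheta_i^2=\vartheta_{i-1}/16$. For $i\ge2$, use

$$
g_i=\tfrac12u^2-u+\tfrac12v^2,\qquad h_i=\bigl(u,\ \ u+p_v-\vartheta_{i-1}/2-\vartheta_iv\bigr).
$$

Write $b=(b^1,b^2)$ for the offsets of this stage. Stationarity reads $\lambda_1+\lambda_2=1-u\ge1$ and $v=\vartheta_i\lambda_2\ge0$, so some constraint is active.

If $p_v\le1$, activity gives $u\ge-1-d$, and hence $v\le3/16$. Thus $|p_v|\le1$ along the chain. Assumption 2 holds with $\bar y=(-2,0)$, $\sigma=1$, and $G=3$. Equation (2) gives tubes of absolute size. The frozen steps with $i\ge2$ do not depend on $a$, so $\Gamma=1$.

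If $p_v\le0$, the minimizer $(-b^1,0)$ under the first constraint also satisfies the second. So $v=0$.

Suppose instead that $p_v\ge\vartheta_{i-1}$. If $\lambda_1>0$, then $u=-b^1\ge-d$ and $\lambda_2\le2$. The second constraint then has value at least

$$
-d+\vartheta_{i-1}/2-2\vartheta_i^2=-d+3\vartheta_{i-1}/8>0,
$$

which is impossible. Hence $\lambda_1=0$ and $v\ge\vartheta_i$.

It follows that $\varphi^R=0$ on $[-1,0]$ and $\varphi^R(4d)\ge\vartheta_K$. By Theorem 1, $\varphi^R$ is $C^k$, so its derivatives vanish at zero. Taylor's theorem gives $\sup|\nabla^j\varphi^R|\ge\vartheta_K/(4d)^j$, which implies the claim.

*Part 2.* For $i\ge2$, use the energy and single constraint

$$
g_i=\tfrac12(u-3)^2+\tfrac12v^2,\qquad h_i=d(u-2)-p_vv.
$$

The constraint is always active, and the optimality conditions give

$$
\lambda=\frac{d+b}{d^2+p_v^2}\le\frac2d,\qquad u=3-d\lambda\in[1,3],\qquad v=\lambda p_v\in[-1,1].
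$$

These maps are smooth, so we may differentiate under the expectation:

$$
\nabla\varphi^R(0)=\prod_{i=2}^K\frac{\mathbb E(d+b_i)}{d^2}\ge d^{-(K-1)}.\qquad∎
$$

### C.3 Motivating instances

*Proof of Proposition 5.* We use two results from Appendix D of Pan (2026).

- *Jam regeneration* gives $\tau_{\rm cb},\Delta_{\rm jam}>0$ and $Z_{\rm jam}<\infty$, with $\tau_{\rm cb}$ below the initial clearance. For small smoothing, every position with clearance at least $\tau_{\rm cb}$ admits a next position of norm at most $Z_{\rm jam}$ and slack at least $\tau_{\rm cb}+\Delta_{\rm jam}/2$.
- *Clearance transfer* states that slack at least $\tau_{\rm cb}$ implies clearance at least $\tau_{\rm cb}$.

With the tightened constraints, every reachable position therefore has clearance at least $\tau_{\rm cb}$. It has a Slater point with $\sigma=\Delta_{\rm jam}/2$. In the dynamic model, give that point zero velocity. Applying (13) stage by stage bounds the reachable states, and hence $G$, independently of $d\le\sigma/2$.

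The energies are strongly convex quadratics and the loss is smooth. The constraints are affine in $y$, with $C^3$ coefficients by the same appendix. Choose $\Lambda$ by Proposition 3 and the tubes by (2). Assumption 1 then holds with $k=3$, and Theorem 2 gives the count. ∎

*Proof of Proposition 6.* The instance in Appendix C of Pan (2026) has $y=(u,v,\varrho)$, $y_0=0$, and $F=\tanh v_K$. Without its limiter,

$$
g=\tfrac12(u-2)^2-3(u-2)+\tfrac12v^2+\varrho^2-2\mathfrak q(x)\varrho,
$$

$$
h_\pm=u-2\pm\Bigl(\sqrt\epsilon\,v+\frac{p_v+p_\varrho}{100}\Bigr).
$$

The signal $\mathfrak q$ is smooth. For small $\epsilon$, it satisfies $|\mathfrak q|\le1/4$ and $\|\nabla\mathfrak q\|,\|\nabla^2\mathfrak q\|\le1$.

For $\|p\|\le16$, Pan's comparison point $\bar y=(-4-|p_v+p_\varrho|/100,\,0,\,\mathfrak q(x))$ has slack at least $6$, norm below $5$, and gradient norm below $10$. By (13) with $\mu=1$, the next state has norm below $16$. So Assumption 2 holds with $\sigma=6$ and $G=10$.

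The right side of (2) is bounded independently of $p$, $K$, and $\epsilon$. The last coordinate of a step is $\mathfrak q(x)+e_\varrho/2$. With $r=1/4$, a fixed disc times $[-3/4,3/4]$ therefore serves as every tube. The limiter is the identity on this set, and the bounds of Assumption 1 for $k=2$ are absolute.

With frozen forces, $(u,v)$ is constant and $\varrho=\mathfrak q(x)$, so $\Gamma=1$. Theorem 2 gives the count. ∎
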